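\documentclass{article}

\usepackage[margin=1.1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,booktabs,enumitem}
\usepackage{hyperref}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}{Assumption}[section]
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\KL}{D_{\mathrm{KL}}}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\gN}{\mathcal{N}}
\newcommand{\gO}{\mathcal{O}}
\newcommand{\gE}{\mathcal{E}}
\newcommand{\dif}{\mathrm{d}}
\DeclareMathOperator{\Law}{Law}

\title{Parallel Sampling of Diffusion Models Revisited:\\ A Short Proof of Poly-Logarithmic Time Complexity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Sampling from a diffusion model takes many evaluations of a neural network, and Picard iteration lets most of them run at the same time. Chen, Ren, Ying and Rotskoff proved that $\widetilde\gO(\log^2(d\delta^{-2}))$ parallel rounds suffice for KL error $\delta^2$ in dimension $d$. We give a short proof of their theorem, for the same algorithm, that \emph{uses no stochastic calculus}. The algorithm is an invertible map from noise to paths, so it can be made to output the true backward path, and its Picard error then follows from the triangle inequality. The Gaussian log-Sobolev inequality and a telescoping sum bound the rest. The proof needs neither a bounded learned score nor short blocks, and with a single block it gives $\gO(\log(d\delta^{-2}))$ rounds. The same Picard estimate also shortens the analysis of the probability flow ODE implementation.
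\end{abstract}

\section{Introduction}

Diffusion models~\cite{sohl,ho,song} generate data by reversing a noising process with the help of a learned score function. Each step of the reversal calls a large network and must wait for the previous step. Shih et al.~\cite{shih} showed experimentally that Picard iteration, which updates many time steps at once, removes much of this waiting.

Chen, Ren, Ying and Rotskoff~\cite{cryr} supplied a guarantee. Their main theorem~\cite[Theorem 3.3]{cryr} says that a blockwise Picard sampler, PIADM-SDE, needs only poly-logarithmically many rounds. A companion result~\cite[Theorem 3.5]{cryr} treats a predictor-corrector sampler, PIADM-ODE, which uses less memory. Related guarantees are due to Anari, Chewi and Vuong~\cite{acv} for Langevin dynamics and to Gupta, Cai and Chen~\cite{gupta} for randomized midpoints. Zhou and Sugiyama~\cite{zhou} later saved a logarithm by updating the blocks in a diagonal order.

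The proof in~\cite{cryr} has three layers. Girsanov's theorem, introduced into this kind of analysis in~\cite{easy}, is applied to a path-dependent drift. The discretization error is bounded through the It\^o calculus and stochastic localization estimates of Benton et al.~\cite{benton}. Finally, the Picard error is estimated under the changed measure, where the first Picard increment depends on the very drift error that is being bounded; this loop is closed with It\^o's formula and Gr\"onwall's inequality~\cite[Lemmas B.5 and B.6]{cryr}. The analysis in~\cite{zhou} also rests on Girsanov's theorem and a bounded score. For \emph{sequential} samplers with a different integrator, Reeves and Pfister~\cite{reeves} and Wainwright~\cite{wainwright} have given short information-theoretic proofs, which are the closest to ours in spirit. They compare two Markov chains, whereas the path of a Picard sampler is not Markov.

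In this work we replace each of the three layers by a few lines about finitely many random vectors (Table~\ref{tab:comparison}).

\begin{table}[t]
\centering\small
\begin{tabular}{llll}
\toprule
\textbf{Work} & \textbf{Sampler} & \textbf{Main Tools} & \textbf{Learned Score}\\
\midrule
\cite{benton} & sequential & Girsanov, It\^o, stochastic localization & accurate\\
\cite{reeves} & sequential & I-MMSE identity & accurate\\
\cite[Theorem 3.3]{cryr} & parallel & those of~\cite{benton}, It\^o--Gr\"onwall loop & accurate, Lipschitz, bounded\\
\cite[Theorem 5.4]{zhou} & parallel & Girsanov, two-index recursion & accurate, Lipschitz, bounded\\
\textbf{Theorem~\ref{thm:sde}} & parallel & Gaussian log-Sobolev, contraction & accurate, Lipschitz\\
\bottomrule
\end{tabular}
\caption{Proofs of KL guarantees for stochastic diffusion samplers.}
\label{tab:comparison}
\end{table}

\subsection{Contributions}

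\begin{itemize}[leftmargin=1.5em]
\item We prove the main theorem of~\cite{cryr}, with explicit constants, from five short lemmas. Beyond basic properties of the KL divergence, the only result quoted in the proof is the Gaussian log-Sobolev inequality.
\item The proof dispenses with three hypotheses of~\cite{cryr}: the bound on the learned score, the smallness of the blocks, and the relation between the horizon and the early stopping time. As a by-product, PIADM-SDE with one block attains the number of rounds of~\cite{zhou}.
\item As a supplement, we analyze PIADM-ODE with the same Picard estimate and one coupling, and obtain a guarantee in KL divergence.
\end{itemize}

\section{Preliminaries}

This section fixes the setting. We write $|\cdot|$ for the Euclidean norm, $\|U\|=(\E|U|^2)^{1/2}$ for a random vector $U$, and $y_{0:j}=(y_0,\dots,y_j)$.

\subsection{Diffusion Models}

Let $(x_r)_{r\ge0}$ be the Ornstein--Uhlenbeck process in $\R^d$ started from the data distribution $p_0$. It is the Markov process for which
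\begin{equation}\label{eq:ou}
e^{(r-r')/2}x_r=x_{r'}+\sqrt{e^{r-r'}-1}\,\zeta,\qquad r>r'\ge0,
\end{equation}
with $\zeta\sim\gN(0,I_d)$ independent of the process up to time $r'$. For $r>0$ the density $p_r$ of $x_r$ is a Gaussian convolution, so it is positive and smooth with bounded derivatives. Given an approximation to the \emph{score} $\nabla\log p_r$, a sampler starts from $\gN(0,I_d)\approx p_T$ and moves down to a small level $\eta>0$. Its goal is to sample from $p_\eta$.

\subsection{Parallel Sampling}

Fix times $0=\tau_l<\dots<\tau_m\le h$ and $L$-Lipschitz maps $f_i:\R^d\to\R^d$. By a \emph{sweep} we mean a map on sequences $u=(u_l,\dots,u_m)$ of the form
\begin{equation}\label{eq:sweep}
\Phi(u)_j=g_j+\sum_{i=l}^{j-1}\Big(\int_{\tau_i}^{\tau_{i+1}}G(\tau_j-t)\,\dif t\Big)f_i(u_i),\qquad 0\le G(t)\le e^{t/2}.
\end{equation}
The vectors $g_j$ collect the starting point and the noise. Picard iteration of depth $K$ starts from a constant sequence $y^{(0)}$ and computes $y^{(k+1)}=\Phi(y^{(k)})$ for $0\le k<K$, with the same $g$ each time. All evaluations of the $f_i$ within one sweep can be made simultaneously.

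\subsection{Approximate Time Complexity}

Following~\cite{cryr}, the \emph{approximate time complexity} counts rounds of simultaneous score evaluations. The \emph{space complexity} is $d$ times the number of grid points held at once. The notation $\widetilde\gO$ hides logarithmic factors, including the factor $\log\eta^{-1}$ in the size of the grid near the data end.

\section{Main Results}

Section~\ref{sec:sde} presents the main theorem. Section~\ref{sec:ode} presents the supplement on the probability flow ODE, on which the main theorem does not depend. Both algorithms are those of~\cite{cryr}.

\subsection{SDE Implementation}\label{sec:sde}

\subsubsection{Algorithm}

\paragraph{Step Size Scheme.}
Number all grid points consecutively by their noise level, $T=r_0>r_1>\dots>r_J=\eta$, and put $\epsilon_j=r_j-r_{j+1}$. We require
\begin{equation}\label{eq:steps}
\epsilon_j\le\epsilon\,(1\wedge r_{j+1})\qquad\text{for some }\epsilon\le1 .
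\end{equation}
The steps are grouped into $N$ consecutive blocks of length at most $h$. In a block that runs from index $l$ to index $m$, we write $\tau_j=r_l-r_j$.

The grid of~\cite{cryr} has $h=T/N=\Theta(1)$, with $M$ equal steps in every block but the last and geometrically shrinking steps in the last. It satisfies~\eqref{eq:steps} with $\epsilon=(1\vee h)/M$, a constant multiple of the step size $h/M$.

\paragraph{Exponential Integrator.}
Let $s_j$ be the learned score at level $r_j$. The exponential integrator~\cite{zhang} has coefficients\footnote{Algorithm 1 of~\cite{cryr} prints $2(e^{\epsilon_j}-1)$ for $b_j$. We use the value in that paper's definition of the integrator, which is the one its proof analyzes.}
\[
a_j=e^{\epsilon_j/2},\qquad b_j=2(a_j-1),\qquad \sigma_j^2=a_j^2-1 .
\]

\paragraph{Picard Iteration.}
PIADM-SDE draws independent standard Gaussians $y_0,\xi_0,\dots,\xi_{J-1}$ and treats the blocks in order. In the block from $l$ to $m$ it sets $y^{(0)}_j=y_l$ for $l\le j\le m$, and for $0\le k<K$ it computes
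\begin{equation}\label{eq:alg}
y^{(k+1)}_l=y_l,\qquad
y^{(k+1)}_{j+1}=a_jy^{(k+1)}_j+b_js_j\big(y^{(k)}_j\big)+\sigma_j\xi_j\quad(l\le j<m).
\end{equation}
It then sets $y_j=y_j^{(K)}$. Unrolled in $j$, the recursion~\eqref{eq:alg} is a sweep~\eqref{eq:sweep} with $G(t)=e^{t/2}$, $f_i=s_i$, and $g$ linear in $y_l$ and the $\xi_i$. The output is $y_J$, and we denote its law by $\widehat q$.

\subsubsection{Assumptions}

Write $X_j=x_{r_j}$ for the true backward path, $S_j=\nabla\log p_{r_j}(X_j)$ for the true score along it, and $\gE_j=\|s_j(X_j)-S_j\|^2$ for the score error.

\begin{assumption}[Accurate learned score]\label{ass:acc}
$\sum_{j<J}\epsilon_j\gE_j\le\delta_2^2$.
\end{assumption}
\begin{assumption}[Finite second moment]\label{ass:data}
$D:=d\vee\E|x_0|^2<\infty$.
\end{assumption}
\begin{assumption}[Lipschitz learned score]\label{ass:lip}
Every $s_j$ is $L$-Lipschitz, where $L>0$.
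\end{assumption}

These follow from Assumptions 3.1--3.3 of~\cite{cryr}. The normalization of the data there is used in the form $\E|x_0|^2=d$~\cite[Lemma A.8]{cryr}, so that $D=d$. By~\eqref{eq:ou}, $\|x_r\|^2\le D$ for all $r$.

\subsubsection{Theoretical Guarantees}

\begin{theorem}[Guarantees for PIADM-SDE]\label{thm:sde}
Under Assumptions~\ref{ass:acc}--\ref{ass:lip}, for all $T\ge1$, $0<\eta<T$ and $K\ge1$,
\begin{equation}\label{eq:main}
\KL(p_\eta\|\widehat q)\le De^{-T}+6\epsilon d(1+2LT)+9\delta_2^2+432L^2e^{(6L+1)h}DT\,9^{-K}.
\end{equation}
In particular, if $D=\gO(d)$, $L=\gO(1)$ and $h=\Theta(1)$, then
\[
\KL(p_\eta\|\widehat q)\lesssim de^{-T}+d\epsilon T+\delta_2^2+dTe^{-K}.
\]
This is $\gO(\delta^2)$ when $\delta_2\lesssim\delta$ and
\[
T=\log(d\delta^{-2}),\qquad N=\Theta(T),\qquad \epsilon=\Theta\big(\delta^2/(dT)\big),\qquad K=\lceil\log(dT\delta^{-2})\rceil .
\]
On the grid of~\cite{cryr}, the approximate time complexity is then $KN=\gO(\log^2(d\delta^{-2}))$ and the space complexity is $\widetilde\gO(dM)=\widetilde\gO(d^2\delta^{-2})$.
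\end{theorem}

\begin{remark}
We compare this statement with earlier ones.
\begin{itemize}[leftmargin=1.5em]
\item The conditions $h=\Theta(1)$ and $L^2he^{7h/2}\ll1$ of~\cite[Theorem 3.3]{cryr} force $L=\gO(1)$, so Theorem~\ref{thm:sde} contains that theorem.
\item The theorem in~\cite{cryr} is stated for $T\lesssim\log\eta^{-1}$, while its proof uses $T\gtrsim\log\eta^{-1}$. The right side of~\eqref{eq:main} does not involve $\eta$, so both cases are covered.
\item Keep $D=\gO(d)$ and $L=\gO(1)$, but take $N=1$ and $h=T$. The last term of~\eqref{eq:main} is then at most $\delta^2$ for some $K=\gO(\log(d\delta^{-2}))$, and the space complexity remains $\widetilde\gO(d^2\delta^{-2})$. These are the complexities of~\cite[Theorem 5.4]{zhou}.
\end{itemize}
\end{remark}

\subsubsection{Proof Sketch}

The full proof consists of Appendices~\ref{app:helper} and~\ref{app:sde}. It has three steps.

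(a) The last sweep of~\eqref{eq:alg} can be solved for the noise. Hence the point $y_j^{(K-1)}$ at which the score is evaluated is a function of the path $y_{0:j}$, and each transition of the path is Gaussian given its past. The chain rule for KL divergence evaluates this function on the true path $X$, giving a point $Z_j$.

(b) Run the algorithm on the noise for which it outputs $X$. We know little about the law of this noise, but a sweep is a $\frac13$-contraction whatever the noise is. So the first Picard increment is at most twice the total displacement $y^{(K)}-y^{(0)}$. That displacement is $X_j-X_l$, of size at most $2\sqrt D$, and therefore $Z_j-X_j$ is exponentially small in $K$. This observation removes the loop in~\cite{cryr}.

(c) The density ratio of a true backward transition to a Gaussian of variance $\sigma_j^2$ is an exponential tilt of $p_{r_{j+1}}$. The log-Sobolev inequality therefore bounds their KL divergence by a squared score difference. Up to scaling the scores form a martingale, so the squared differences telescope.

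Several ingredients are borrowed. The weighted norm behind (b) is Bielecki's~\cite{bielecki}, and Picard iteration over a whole horizon is used for sampling in~\cite{walks,pspin}. The telescoping in (c) appears, for the Fisher information or the denoising error, in~\cite{conforti,benton,reeves}. Lee, Xu and Chi~\cite[Appendix B.1.3]{lee} apply the Gaussian Poincar\'e inequality to a density ratio of the same form as in (c).

\subsection{Probability Flow ODE Implementation}\label{sec:ode}

\subsubsection{Algorithm}

PIADM-ODE uses the same grid and initialization, and performs two operations in the block from $l$ to $m$. The \emph{predictor} runs~\eqref{eq:alg} with $b_j/2$ in place of $b_j$ and without noise. The \emph{corrector} starts from $u_0=y_m^{(K)}$ and a fresh $v_0\sim\gN(0,I_d)$, and runs for time $T^\dagger$, split into $N^\dagger$ sub-blocks with step size $\epsilon^\dagger$. On each sub-block it starts from the constant path and performs $K^\dagger$ iterations of
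\begin{equation}\label{eq:corrector}
\dif u^{(k+1)}_t=v_t^{(k+1)}\dif t,\qquad
\dif v^{(k+1)}_t=\big[-\gamma v_t^{(k+1)}+s_m\big(u^{(k)}_{\lfloor t\rfloor}\big)\big]\dif t+\sqrt{2\gamma}\,\dif B_t .
\end{equation}
Here $\gamma>0$, $B$ is a fresh Brownian motion, and $\lfloor t\rfloor$ is the last grid time not after $t$. All iterations in a sub-block start from the final state of the preceding sub-block, and the final position $u_{T^\dagger}$ is passed to the next block.\footnote{We take the algorithm from the differential equations analyzed in~\cite[Appendix C]{cryr}, integrated exactly. The score is printed there with a minus sign in~\eqref{eq:corrector}; the plus sign is needed for the stationarity that the analysis uses.}

\subsubsection{Assumptions}

As in~\cite{cryr}, accuracy is now required at every level where the score is queried, and the true score must be Lipschitz.

\begin{assumption}[Uniformly accurate learned score]\label{ass:unif}
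$\gE_j\le\delta_\infty^2$ for $0\le j\le J$.
\end{assumption}
\begin{assumption}[Lipschitz true score]\label{ass:true}
$\nabla\log p_r$ is $L_p$-Lipschitz for $0<r\le T$, where $L_p\ge1$.
\end{assumption}

\subsubsection{Theoretical Guarantees}

\begin{theorem}[Guarantees for PIADM-ODE]\label{thm:ode}
Under Assumptions~\ref{ass:data}--\ref{ass:true}, for $T\ge1$ and $K,K^\dagger\ge1$, the output law $\widehat q$ satisfies
\[
2\TV(p_\eta,\widehat q)^2\le\KL(p_\eta\|\widehat q)\lesssim De^{-T}+N\big(d\epsilon^2+d(\epsilon^\dagger)^2+\delta_\infty^2+D9^{-K}+d9^{-K^\dagger}\big),
\]
with a constant that depends only on $L,L_p,h,\gamma,T^\dagger$. Suppose that these five parameters and $N^\dagger$ are fixed and that $D=\gO(d)$. Choose $T,N,K$ as in Theorem~\ref{thm:sde}, $K^\dagger=K$, and $\epsilon,\epsilon^\dagger=\Theta(\delta/\sqrt{dT})$. If $\delta_\infty\lesssim\delta/\sqrt T$, the error is $\gO(\delta^2)$, with approximate time complexity $(K+K^\dagger N^\dagger)N=\gO(\log^2(d\delta^{-2}))$ and space complexity $\widetilde\gO(d^{3/2}\delta^{-1})$.
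\end{theorem}

The accuracy and both complexities are those of~\cite[Theorem 3.5]{cryr}, but our corrector step is smaller by a factor $\sqrt T$. With the value $\epsilon^\dagger=\Theta(\delta/\sqrt d)$ listed there, we obtain only $\gO(N\delta^2)$. The proof in~\cite{cryr} likewise produces a term $N\delta$ in total variation, which its last display omits.

\subsubsection{Proof Sketch}

The proof is in Appendix~\ref{app:ode}. Started from the true distribution, the predictor misses the exact flow by a small vector. We add a drift to the corrector's noise that cancels this vector and the corrector's own errors together, so that the block outputs an exact sample. The energy of the drift bounds the KL cost of the block. This is coupling by change of measure, as developed for underdamped dynamics by Guillin and Wang~\cite{guillin} and for its discretizations by Altschuler, Chewi and Zhang~\cite{shifted}.

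\section{Discussion and Conclusion}

The guarantee for PIADM-SDE comes down to one inequality per step, one telescoping sum, and one contraction estimate. Because the contraction estimate holds for noise of any law, the Picard error separates completely from the score and discretization errors. As in~\cite{cryr,zhou}, the number of rounds is poly-logarithmic only when the Lipschitz constant of the learned score is at most poly-logarithmic. Our argument does not remove that restriction.

\appendix

\section{Mathematical Background}

\subsection{Preliminaries}

We use the chain rule, the data-processing inequality and the convexity of the KL divergence, together with the following classical result.

\begin{theorem}[Gaussian log-Sobolev inequality~\cite{gross}]\label{thm:lsi}
Let $\nu$ be a Gaussian distribution with covariance $\sigma^2I_d$, and let $\pi$ be a probability measure with a smooth positive density $\rho$ with respect to $\nu$. Then $\KL(\pi\|\nu)\le\frac{\sigma^2}{2}\E_\pi|\nabla\log\rho|^2$.
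\end{theorem}

\subsection{Helper Lemmas}\label{app:helper}

Put $\lambda=3L+\frac12$. For a sequence $u=(u_l,\dots,u_m)$ of square-integrable random vectors, let $\|u\|_*=\max_je^{-\lambda\tau_j}\|u_j\|$.

\begin{lemma}[Picard estimate]\label{lem:picard}
Let $g$ and $y^{(0)}$ be square-integrable, with any joint law. Then the sweep~\eqref{eq:sweep} is a $\frac13$-contraction for $\|\cdot\|_*$, and for $K\ge1$,
\[
\|y^{(K)}-y^{(K-1)}\|_*\le6\cdot3^{-K}\,\|y^{(K)}-y^{(0)}\|_* .
\]
\end{lemma}

\begin{proof}
The term $g_j$ cancels in a difference, so
\[
\|\Phi(u)_j-\Phi(u')_j\|\le L\|u-u'\|_*\int_0^{\tau_j}e^{(\tau_j-t)/2}e^{\lambda t}\,\dif t\le\tfrac13e^{\lambda\tau_j}\|u-u'\|_* .
\]
Hence $\Delta_k=\|y^{(k+1)}-y^{(k)}\|_*$ satisfies $\Delta_k\le3^{-k}\Delta_0$. By the triangle inequality,
\[
\|y^{(K)}-y^{(0)}\|_*\ge\Delta_0-\sum_{k=1}^{K-1}\Delta_k\ge\tfrac12\Delta_0\ge\tfrac12\,3^{K-1}\Delta_{K-1}.\qedhere
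\]
\end{proof}

The next lemma collects standard facts about scores~\cite{blachman,hyvarinen}. Write $F_j=\|S_j\|^2$.

\begin{lemma}[Score identities]\label{lem:score}
We have
\[
\text{\rm(i) }\ \E[S_{j+1}\mid X_j]=\frac{S_j}{a_j},\qquad
\text{\rm(ii) }\ \|\nabla\log p_r(x_r)\|^2\le\frac{2d}{1\wedge r},\qquad
\text{\rm(iii) }\ F_j\le\gE_j+2Ld .
\]
\end{lemma}

\begin{proof}
Let $A,A'$ be independent, and let $A$ have a smooth positive density $q$ with bounded gradient. Differentiating the density $x\mapsto\E q(x-A')$ shows that the score of $A+A'$ at $x$ is $\E[\nabla\log q(A)\mid A+A'=x]$.

For (i), apply this to $a_jX_j=X_{j+1}+\sigma_j\zeta$ with $A=X_{j+1}$; the score of $a_jX_j$, evaluated at $a_jX_j$, is $S_j/a_j$. For (ii), apply it to $x_r=A+e^{-r/2}x_0$ with $A\sim\gN(0,(1-e^{-r})I_d)$. Jensen's inequality gives the bound $d/(1-e^{-r})\le2d/(1\wedge r)$.

For (iii), the field $p_{r_j}s_j$ and its weak derivatives are integrable, by (ii) and Assumptions~\ref{ass:data} and~\ref{ass:lip}. Integration by parts gives $\E[S_j\cdot s_j(X_j)]=-\E[\operatorname{div}s_j(X_j)]\le Ld$. Expanding the square in $\gE_j$ then gives $\gE_j\ge F_j-2Ld$.
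\end{proof}

\section{Details of SDE Implementation}\label{app:sde}

\subsection{Auxiliary Process}

The auxiliary process is the algorithm itself, run on the noise for which its path is $X_{0:J}$.

\begin{lemma}[Law of the path and Picard error]\label{lem:aux}
There are maps $z_j$, $0\le j<J$, such that
\[
\Law(y_{j+1}\mid y_{0:j})=\gN\big(a_jy_j+b_js_j(z_j(y_{0:j})),\ \sigma_j^2I_d\big).
\]
Moreover, $Z_j:=z_j(X_{0:j})$ satisfies $\|Z_j-X_j\|\le12\,e^{\lambda h}\,3^{-K}\sqrt D$.
\end{lemma}

\begin{proof}
By~\eqref{eq:alg}, every iterate with index $j$ is a Lipschitz function of $(y_0,\xi_{0:j-1})$. In the block with $l\le j<m$, the last sweep reads
\[
y_{j+1}=a_jy_j+b_js_j\big(y_j^{(K-1)}\big)+\sigma_j\xi_j .
\]
Solving for $\xi_0,\xi_1,\dots$ in turn shows that $(y_0,\xi_{0:j-1})\mapsto y_{0:j}$ is a bijection of $(\R^d)^{j+1}$ with a Lipschitz inverse, for every $j$. So $y_j^{(K-1)}$ is a function $z_j$ of $y_{0:j}$. Since $\xi_j$ is independent of $y_{0:j}$, the first claim follows.

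Now feed the algorithm the preimage of $X_{0:J}$, which is square-integrable because the inverse is Lipschitz. In the block from $l$ to $m$ we then have $y_j^{(0)}=X_l$ and $y_j^{(K)}=X_j$, and also $y_j^{(K-1)}=Z_j$ for $j<m$. Thus $\|y^{(K)}-y^{(0)}\|_*\le2\sqrt D$, and Lemma~\ref{lem:picard} gives the second claim.
\end{proof}

\subsection{Errors within Steps}

\begin{lemma}[One backward step]\label{lem:step}
For any $\R^d$-valued function $V$ of $X_{0:j}$,
\[
\E\,\KL\Big(\Law(X_{j+1}\mid X_{0:j})\,\Big\|\,\gN\big(a_jX_j+\sigma_j^2V,\ \sigma_j^2I_d\big)\Big)\le\frac{\sigma_j^2}{2}\|S_{j+1}-V\|^2 .
\]
\end{lemma}

\begin{proof}
Condition on $X_{0:j}$. By the Markov property and Bayes' rule, the density of $X_{j+1}$ at $x$ is proportional to $p_{r_{j+1}}(x)\exp(-|x-a_jX_j|^2/(2\sigma_j^2))$. Its ratio $\rho$ to the Gaussian density is therefore proportional to $p_{r_{j+1}}(x)e^{-V\cdot x}$, so that $\nabla\log\rho=\nabla\log p_{r_{j+1}}-V$. Apply Theorem~\ref{thm:lsi} and take expectations.
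\end{proof}

Put $c_j=b_j/\sigma_j^2=2/(1+a_j)$, and note that $1/a_j\le c_j\le1$.

\begin{lemma}[Discretization error]\label{lem:disc}
$\sum_{j<J}\epsilon_j\|S_{j+1}-c_jS_j\|^2\le2\epsilon\,(d+2LdT+\delta_2^2)$.
\end{lemma}

\begin{proof}
On $[1/a_j,1]$ the function $c\mapsto2c/a_j-c^2$ decreases to $2/a_j-1\ge1-\epsilon_j$. So Lemma~\ref{lem:score}(i) gives
\[
\|S_{j+1}-c_jS_j\|^2=F_{j+1}-(2c_j/a_j-c_j^2)F_j\le F_{j+1}-(1-\epsilon_j)F_j .
\]
Let $w_j=1\wedge r_j$. Then $\epsilon_j\le\epsilon w_{j+1}$ and $w_{j+1}(1-\epsilon_j)\ge w_j-2\epsilon_j$, so
\[
\epsilon_j\|S_{j+1}-c_jS_j\|^2\le\epsilon\,\big(w_{j+1}F_{j+1}-w_jF_j+2\epsilon_jF_j\big).
\]
Sum over $j$. We have $w_JF_J\le2d$ by Lemma~\ref{lem:score}(ii), and $\sum_{j<J}\epsilon_jF_j\le\delta_2^2+2LdT$ by Lemma~\ref{lem:score}(iii) and Assumption~\ref{ass:acc}.
\end{proof}

\subsection{Overall Error Bound}

\begin{proof}[Proof of Theorem~\ref{thm:sde}]
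The distribution $p_T$ is a mixture of the Gaussians $\gN(e^{-T/2}x_0,(1-e^{-T})I_d)$. By convexity and $T\ge1$,
\begin{equation}\label{eq:init}
\KL\big(p_T\|\gN(0,I_d)\big)\le\tfrac12\big(e^{-T}\E|x_0|^2-de^{-T}-d\log(1-e^{-T})\big)\le De^{-T}.
\end{equation}
By data processing, $\KL(p_\eta\|\widehat q)\le\KL(\Law(X_{0:J})\|\Law(y_{0:J}))$. Expand the right side by the chain rule, using the transitions in Lemma~\ref{lem:aux}, and apply Lemma~\ref{lem:step} with $V=c_js_j(Z_j)$. Since $\sigma_j^2\le2\epsilon_j$,
\[
\KL(p_\eta\|\widehat q)\le De^{-T}+\sum_{j<J}\epsilon_j\|S_{j+1}-c_js_j(Z_j)\|^2 .
\]
Insert $c_jS_j$ and $c_js_j(X_j)$, and use $c_j\le1$:
\[
\KL(p_\eta\|\widehat q)\le De^{-T}+3\sum_{j<J}\epsilon_j\Big(\|S_{j+1}-c_jS_j\|^2+\gE_j+L^2\|X_j-Z_j\|^2\Big).
\]
By Lemma~\ref{lem:disc}, Assumption~\ref{ass:acc} and Lemma~\ref{lem:aux}, the three sums are at most
\[
2\epsilon(d+2LdT+\delta_2^2),\qquad \delta_2^2,\qquad\text{and}\qquad 144L^2e^{2\lambda h}DT\,9^{-K}.
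\]
As $\epsilon\le1$ and $2\lambda=6L+1$, this proves~\eqref{eq:main}.

The stated parameters make each term $\gO(\delta^2)$. Each of the $KN$ sweeps takes one round. On the grid of~\cite{cryr}, a sweep holds $\gO(M)=\gO(dT\delta^{-2})$ points of $\R^d$, with a further factor logarithmic in $\eta^{-1}$ in the last block. This gives both complexities.
\end{proof}

\section{Details of Probability Flow ODE Implementation}\label{app:ode}

In this appendix, implied constants depend only on $L,L_p,h,\gamma,T^\dagger$. We use three more standard results, none of which was needed for Theorem~\ref{thm:sde}.
\begin{enumerate}[label=(F\arabic*),leftmargin=3em]
\item If a density $\pi$ satisfies $-\nabla^2\log\pi\succeq\frac12I_d$, then $\operatorname{Var}_\pi f\le2\E_\pi|\nabla f|^2$ for smooth $f\in L^2(\pi)$~\cite{bl}.
\item If $B$ is a Brownian motion and $\theta$ is progressively measurable and square-integrable, then the KL divergence of the law of $B+\int_0^\cdot\theta_t\,\dif t$ from Wiener measure is at most $\frac12\int\|\theta_t\|^2\dif t$~\cite[Proposition 1]{lehec}.
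\item If $\nabla\log p$ is Lipschitz, then $p\otimes\gN(0,I_d)$ is invariant for the dynamics $\dif u=v\,\dif t$, $\dif v=[-\gamma v+\nabla\log p(u)]\dif t+\sqrt{2\gamma}\,\dif B$~\cite[Chapter 6]{pavliotis}.
\end{enumerate}

Fix a block from $l$ to $m$. Let $(\chi_r)_{r\in[r_m,r_l]}$ solve the probability flow ODE
\[
\tfrac{\dif}{\dif r}\chi_r=-\tfrac12\big(\chi_r+\nabla\log p_r(\chi_r)\big),\qquad \chi_{r_l}\sim p_{r_l}.
\]
The Fokker--Planck equation $\partial_rp_r=\frac12\operatorname{div}(xp_r)+\frac12\Delta p_r$ is the continuity equation of this Lipschitz field, so $\chi_r\sim p_r$~\cite{song}.

\subsection{Parallelized Predictor Step}

We first prove a version of the score perturbation lemma of Chen et al.~\cite{flow}. As in their argument, the key is that the posterior under a small amount of noise is strongly log-concave.

\begin{lemma}[Score along the flow]\label{lem:flow}
$\big\|\frac{\dif}{\dif r}[\nabla\log p_r(\chi_r)]\big\|^2\lesssim d/(1\wedge r)$.
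\end{lemma}

\begin{proof}
Let $R=\Delta p_r/p_r$. From $\partial_r\log p_r=\frac12(d+x\cdot\nabla\log p_r+R)$ and the chain rule,
\[
\tfrac{\dif}{\dif r}[\nabla\log p_r(\chi_r)]=\tfrac12\big[(I_d-\nabla^2\log p_r)\nabla\log p_r+\nabla R\big](\chi_r).
\]
Assumption~\ref{ass:true} and Lemma~\ref{lem:score}(ii) bound the first term.

For the second, put $\alpha=(1\wedge r)/(4L_p)$ and $\sigma^2=1-e^{-\alpha}\in[\alpha/2,\alpha]$, and write $x_r=e^{-\alpha/2}x_{r-\alpha}+\sigma\zeta$. The density $q$ of the first summand has a $2L_p$-Lipschitz score. Given $x_r=x$, the vector $\zeta$ has density $\pi_x(z)\propto q(x-\sigma z)e^{-|z|^2/2}$, to which (F1) applies because $2L_p\sigma^2\le\frac12$. Differentiating the Gaussian kernel gives $R(x)=\sigma^{-2}(\E_{\pi_x}|z|^2-d)$. Hence, for a unit vector $n$,
\[
|n\cdot\nabla R(x)|^2=\sigma^{-4}\operatorname{Cov}_{\pi_x}\big(|z|^2,\ n\cdot\nabla\log q(x-\sigma z)\big)^2\le\sigma^{-4}\cdot8\E_{\pi_x}|z|^2\cdot8\sigma^2L_p^2,
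\]
by Cauchy--Schwarz and (F1). Maximizing over $n$ and averaging over $x\sim p_r$ gives $\|\nabla R(\chi_r)\|^2\le64L_p^2d/\sigma^2\lesssim d/(1\wedge r)$.
\end{proof}

\begin{lemma}[Predictor error]\label{lem:pred}
Start the predictor at $y_l=\chi_{r_l}$, and let $W=y_m^{(K)}-\chi_{r_m}$. Then $\|W\|\lesssim3^{-K}\sqrt D+\delta_\infty+\epsilon\sqrt d$.
\end{lemma}

\begin{proof}
The predictor iterates a sweep $\Phi$ with $G(t)=\frac12e^{t/2}$ and $g_j=e^{\tau_j/2}y_l$. By variation of constants, the sequence $\chi=(\chi_{r_j})_{l\le j\le m}$ satisfies
\[
\Phi(\chi)_j-\chi_{r_j}=\sum_{i=l}^{j-1}\int_{r_{i+1}}^{r_i}G(r-r_j)\big[s_i(\chi_{r_i})-\nabla\log p_r(\chi_r)\big]\dif r .
\]
By Lemma~\ref{lem:flow} and~\eqref{eq:steps}, each bracket has norm $\lesssim\delta_\infty+\epsilon_i\sqrt{d/(1\wedge r_{i+1})}\le\delta_\infty+\epsilon\sqrt d$. So the same bound holds for $\|\Phi(\chi)-\chi\|_*$. Lemma~\ref{lem:picard} gives
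\[
\|y^{(k+1)}-\chi\|_*\le\tfrac13\|y^{(k)}-\chi\|_*+\|\Phi(\chi)-\chi\|_* .
\]
Iterate this from $\|y^{(0)}-\chi\|_*\le2\sqrt D$.
\end{proof}

\subsection{Parallelized Corrector Step}

Let $\widehat q_l$ and $\widehat q_m$ be the laws of the algorithm's state on entering and leaving the block.

\begin{lemma}[Error of one block]\label{lem:corr}
With $W$ as in Lemma~\ref{lem:pred},
\[
\KL(p_{r_m}\|\widehat q_m)\le\KL(p_{r_l}\|\widehat q_l)+\gO\big(\|W\|^2+\delta_\infty^2+d(\epsilon^\dagger)^2+d9^{-K^\dagger}\big).
\]
\end{lemma}

\begin{proof}
Since the noise in~\eqref{eq:corrector} is additive, the output of the block is a measurable function $\Psi(y_l,v_0,B)$, defined for every continuous path $B$. Take $\chi_{r_l},v_0,B$ independent. Let $(u^*,v^*)$ follow the dynamics in (F3) with $p=p_{r_m}$, driven by $B$ and started at $(\chi_{r_m},v_0)$. This process is stationary, so $u_t^*\sim p_{r_m}$ and $\|u^*_t-u^*_{t'}\|\le|t-t'|\sqrt d$.

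Let $\phi(t)=1-(t/T^\dagger)^2$. Run the block on the input $(\chi_{r_l},v_0,\widetilde B)$, where $\widetilde B=B+\int_0^\cdot\theta_t\,\dif t$ and
\[
\sqrt{2\gamma}\,\theta_t=\nabla\log p_{r_m}(u_t^*)-s_m\big(u^{(K^\dagger-1)}_{\lfloor t\rfloor}\big)+\big(\phi''(t)+\gamma\phi'(t)\big)W .
\]
The iterate on the right depends on $\widetilde B$ only up to time $\lfloor t\rfloor$. So this defines $\theta$ one grid step at a time, and by induction $\theta$ and all iterates are adapted and square-integrable. The score $s_m$ cancels in the last iteration of~\eqref{eq:corrector}. The final iterates $(u,v)$, joined across sub-blocks, therefore solve the linear system
\[
\dif u=v\,\dif t,\qquad
\dif v=\big[-\gamma v+\nabla\log p_{r_m}(u^*)+(\phi''+\gamma\phi')W\big]\dif t+\sqrt{2\gamma}\,\dif B
\]
from $(u_0^*+W,v_0)$. Its solution is $(u^*+\phi W,\ v^*+\phi'W)$. In particular $\Psi(\chi_{r_l},v_0,\widetilde B)=u^*_{T^\dagger}\sim p_{r_m}$. Data processing, the chain rule, and (F2) applied conditionally on $(\chi_{r_l},v_0)$ give
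\[
\KL(p_{r_m}\|\widehat q_m)\le\KL(p_{r_l}\|\widehat q_l)+\frac12\int_0^{T^\dagger}\|\theta_t\|^2\dif t .
\]

It remains to bound $\theta$. On each sub-block, the positions at grid times are updated by a sweep with $f_i=s_m$ and $G(t)=(1-e^{-\gamma t})/\gamma\le t\le e^{t/2}$. Since $u=u^*+\phi W$, Lemma~\ref{lem:picard} and the bound on the increments of $u^*$ give
\[
\big\|u^{(K^\dagger-1)}_{\lfloor t\rfloor}-u_{\lfloor t\rfloor}\big\|\lesssim3^{-K^\dagger}\big(\sqrt d+\|W\|\big),\qquad
\big\|u_{\lfloor t\rfloor}-u_t^*\big\|\le\|W\|+\epsilon^\dagger\sqrt d .
\]
Finally, $s_m$ is $L$-Lipschitz and $\|\nabla\log p_{r_m}(u_t^*)-s_m(u_t^*)\|\le\delta_\infty$. Hence $\|\theta_t\|\lesssim\delta_\infty+\|W\|+(\epsilon^\dagger+3^{-K^\dagger})\sqrt d$.
\end{proof}

\subsection{Overall Error Bound}

\begin{proof}[Proof of Theorem~\ref{thm:ode}]
Substitute Lemma~\ref{lem:pred} into Lemma~\ref{lem:corr}, sum over the $N$ blocks, and add the initial error~\eqref{eq:init}. Pinsker's inequality gives the bound on total variation. The stated parameters make each term $\gO(\delta^2)$. Each block takes $K+K^\dagger N^\dagger$ rounds, and on the grid of~\cite{cryr} each round holds $\widetilde\gO(\sqrt d/\delta)$ points of $\R^d$.
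\end{proof}

\end{document}
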